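# Understanding the Restrictiveness of EJR+ by Repairing Random Committees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restrictiveness of a proportionality axiom is commonly measured by the fraction $f$ of committees that satisfy it. Sampling stops working when $f$ is small, which is when the axiom matters most. We relate $f$ to the effort needed to repair a random committee, for the axiom EJR+ and elections whose committee size $k$ is at most half the number $m$ of candidates.

For every fixed $\varepsilon>0$, a polynomial-time algorithm turns a uniformly random committee into one satisfying EJR+ with the quota relaxed by a factor $1+\varepsilon$. With probability $1-\varepsilon$, it replaces only $O(1+\log(1/f))$ members, where the constant depends on $\varepsilon$ alone. Under the same relaxation, a converse holds up to a factor $O(\log(m/k)+\log\log k)$, which gives a randomized polynomial-time bicriteria approximation of $1+\log(1/f)$ with this factor. Without the relaxation, approximation within $m^{1-\gamma}$ is NP-hard for every $\gamma>0$. For the weaker axiom JR, the repair bound is false even with the relaxation.

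## 1 Introduction

In an approval-based multiwinner election, voters approve subsets of $m$ candidates, and $k$ candidates have to be chosen. Axioms such as justified representation (JR) [1] and its strengthening EJR+ [5] declare some of the $\binom mk$ committees proportional. Much is known about finding one such committee. Far less is known about how much choice the axioms leave.

Experiments on synthetic elections suggested that they leave a lot [4, 5]. Boehmer, Glessen, and Peters [2] recently found a more varied picture in real elections. In 56 of their 360 instances, at most 5% of the committees satisfy EJR+, and for some instances and committee sizes their rejection sampler timed out. Yet proportional committees remained diverse. Most solved instances had two disjoint EJR+ committees, and the largest unavoidable overlap was eight.

Both findings call for theory. Rejection sampling takes time proportional to $1/f$, where $f$ is the fraction of proportional committees. Our *first question* is whether restrictiveness can be estimated efficiently when $f$ is exponentially small.

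The value $f$ also says little about where the proportional committees lie. An arbitrary family containing a constant fraction of all committees can be $\Omega(\sqrt k)$ swaps away from most committees. Our *second question* is how many seats of a typical committee have to change to make it proportional.

### 1.1 Our Contributions

We show that, for EJR+, the two questions have nearly the same answer. Our results on random committees assume $k\le m/2$, which includes the main experimental setting of [2]. They also allow the quota $n/k$, for $n$ voters, to be relaxed by an arbitrarily small fixed factor $1+\varepsilon$. Under these assumptions, we prove the following in Section 3.

1. With probability $1-\varepsilon$, a random committee can be repaired in polynomial time using $O(1+\log(1/f))$ swaps. The constant does not depend on $n$, $m$, or $k$.
2. Conversely, if half of all committees can be repaired with $D$ swaps, then the relaxed axiom holds for a fraction $\exp(-O(\Lambda(D+1)))$ of them. Here $\Lambda=\ln(m/k)+\ln\ln(3k)$.
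3. In randomized polynomial time, we can compute an upper bound on $\log(1/f)$ for the relaxed axiom that is at most $O(\Lambda)$ times $1+\log(1/f)$ for the exact axiom. For $k=\Theta(m)$, the factor is $O(\log\log k)$.

In particular, there are two committees satisfying the relaxed axiom that share only $O(1+\log(1/f))$ members.

Section 4 shows that the relaxation is necessary. It also shows that the first result depends on the strength of EJR+, since it fails for JR.

### 1.2 Related Work

Our starting point is the work of Boehmer et al. [2], who prove several hardness results and analyze a sampler whose running time is polynomial in $1/f$. Bredereck et al. [4] showed that counting JR committees is #P-hard. Dong et al. [6] study swap sequences between proportional committees. Relaxing the quota is a standard way to approximate EJR+; see, e.g., [3, 12].

Elkind et al. [7] bound the number of JR committees under impartial culture and in the worst case. They also give a logarithmic approximation for the smallest set of candidates satisfying JR, and ask whether stronger axioms behave differently.

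General concentration results give square-root bounds. In a product space of dimension $m$, most points lie within distance $O(\sqrt{m(1+\log(1/f))})$ of any set of measure $f$. Etesami, Mahloujifar, and Mahmoody [8] find such a nearby point in time polynomial in $m$ and $1/f$. For relaxed EJR+, our distance does not depend on $m$, and our running time does not depend on $f$.

Our proofs borrow several ideas. Sequential coupling with the entropy chain rule is due to Marton [11], and classifying coordinates by multiplicative influence appears in [8]. Rounding a lottery and then serving the unsatisfied voters separately follows Jiang, Munagala, and Wang [9]. We serve these voters with the greedy rule of Brill and Peters [5].

## 2 Preliminaries

**Model and Notation.** An election consists of a set $N$ of $n$ voters, a set $C$ of $m$ candidates, ballots $A_i\subseteq C$, and a size $k$. A *committee* is a set of $k$ candidates. We write $N_c$ for the voters approving $c$, and $u_i(W)=|A_i\cap W|$. The distance between two committees is $d(W,W')=|W\setminus W'|$.

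**Proportionality Axioms.** We apply the axioms to sets of any size.

**Definition 2.1.** Let $\alpha>0$. A set $W\subseteq C$ satisfies *$\alpha$-EJR+* if, for every $c\notin W$ and every integer $\ell\ge1$, fewer than $\alpha\ell n/k$ voters $i\in N_c$ have $u_i(W)<\ell$. It satisfies *$\alpha$-JR* if this holds for $\ell=1$.

For $\alpha=1$, these are EJR+ and JR. Both properties survive adding candidates and increasing $\alpha$. The next lemma is the guarantee of the Greedy Justified Candidate Rule, stated for an arbitrary quota.

**Lemma 2.2** (Brill and Peters [5]). *For $B\subseteq N$ and $q'>0$, one can compute, in time polynomial in the input size and $n/q'$, a set $G$ with $|G|\le |B|/q'$ such that the following holds. For all $c\notin G$ and $\ell\ge 1$, fewer than $\ell q'$ voters $i\in N_c\cap B$ have $u_i(G)<\ell$.*

*Proof.* Repeatedly add a violating candidate with the largest possible $\ell$, and charge $1/(\ell q')$ to each voter in the violation. Each addition collects at least $1$, and the levels $\ell$ never increase. A voter who is last charged at level $\ell$ is charged at most $\ell$ times, and so pays at most $1/q'$. ∎

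Taking $B=N$ and $q'=n/k$ and filling the remaining seats gives an EJR+ committee.

**Measures of Restrictiveness.** Let $f_\alpha$ be the fraction of committees satisfying $\alpha$-EJR+. The *restrictiveness* is $\rho_\alpha=\ln(1/f_\alpha)$. The *repair distance* $D_\alpha$ is the least $d$ such that at least half of all committees are within distance $d$ of an $\alpha$-EJR+ committee. Both are infinite if $f_\alpha=0$, which can happen only for $\alpha<1$.

**Example 2.3.** Let $n=k\le m/2$ and $2\le j\le k/2$. Each of $j$ candidates is the only choice of two voters, and all other voters approve everything. For $1\le\alpha\le2$, a committee satisfies $\alpha$-EJR+ exactly if it contains these $j$ candidates. Thus $\rho_\alpha=\Theta(j\ln(m/k))$ and $D_\alpha=\Theta(j)$.

**Conventions.** We fix a rational $\varepsilon\in(0,1/4]$, and $O_\varepsilon$ hides factors depending only on $\varepsilon$. The rational parameters $\alpha$ and $\beta$ satisfy
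$$\beta=(1+\varepsilon)\alpha\ge1 .$$
Choosing $\alpha=1$ compares against exact EJR+, while choosing $\beta=1$ produces exact EJR+ committees. As above, $\Lambda=\ln(m/k)+\ln\ln(3k)$.

## 3 Algorithmic Analysis

We state our results and explain the main ideas here. The proofs are in the appendix.

### 3.1 Repairing Random Committees

We consider the following problem.

> **Repair**
> **Input:** An election and a committee $W_0$.
> **Task:** Find a $\beta$-EJR+ committee close to $W_0$.

Our main theorem bounds the distance for typical inputs.

**Theorem 3.1.** *For elections with $k\le m/2$, a randomized polynomial-time algorithm maps every committee $W_0$ to a $\beta$-EJR+ committee $W$. If $W_0$ is uniformly random, then with probability at least $1-\varepsilon$,*
$$d(W_0,W)=O_\varepsilon(\rho_\alpha+1).$$

Example 2.3 with $m=2k$ shows that the linear dependence on $\rho_\alpha$ is optimal.

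For the proof, we couple a random set of candidates with a random proportional superset, deciding one candidate at a time. Conditioning on proportionality makes some candidates much more likely and others only slightly more likely. An entropy argument shows that the first kind accounts for only $O_\varepsilon(\rho_\alpha+1)$ additions. The second kind may account for many more, so we must show that the repair can do without them.

This is where we use EJR+. We always decide candidates of the first kind before the others. Whenever none is available, EJR+ implies that each undecided candidate has only $O(wn/k)$ supporters with expected utility at most $w$. This limits the number of voters who can depend on the small additions. The same kind of bound lets us round a linear program with only a constant loss.

### 3.2 Estimating Restrictiveness

The repair distance in turn controls the number of proportional committees.

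**Theorem 3.2.** *Every election with $k\le m/2$ satisfies*
$$D_\beta=O_\varepsilon(\rho_\alpha+1)\qquad\text{and}\qquad \rho_\beta=O_\varepsilon\big(\Lambda\cdot(D_\alpha+1)\big).$$

By Example 2.3, the term $\ln(m/k)$ in $\Lambda$ is necessary here. Since repairs can be found efficiently, we can estimate restrictiveness without waiting for a proportional committee to appear in a sample.

**Theorem 3.3.** *For elections with $k\le m/2$, a randomized polynomial-time algorithm outputs a number $\hat\rho$ such that, with probability at least $1-2^{-m}$,*
$$\rho_\beta\le\hat\rho\le O_\varepsilon\big(\Lambda\cdot(\rho_\alpha+1)\big).$$

### 3.3 Diverse Committees and Small Justifying Sets

Draw two disjoint committees uniformly at random and repair both. Both repairs are short with probability at least $1-2\varepsilon$. This gives a general form of the diversity observed in [2].

**Corollary 3.4.** *If $k\le m/2$, there are two $\beta$-EJR+ committees that share $O_\varepsilon(\rho_\alpha+1)$ members. They can be found in polynomial time with probability at least $1/2$.*

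Our rounding procedure also addresses the question of Elkind et al. [7] for EJR+.

**Corollary 3.5.** *In every election, one can compute in randomized polynomial time a set satisfying $\beta$-EJR+ whose expected size is $O_\varepsilon(1)$ times that of a smallest set satisfying $\alpha$-EJR+.*

For JR, the corresponding problem contains Set Cover [7]. Relaxing the quota does not help there, because for $k\ge\beta n$ both versions require covering every voter.

## 4 Limitations

### 4.1 Is the Relaxation Necessary?

For the exact quota, both estimation and repair break down.

**Theorem 4.1.** *The following hold for elections with $m=2k$ in which the same committees satisfy JR and EJR+.*

1. *For every $\gamma\in(0,1/2)$, it is NP-hard to distinguish $\rho_1\le m^\gamma$ from $\rho_1\ge m^{1-\gamma}$.*
2. *There are such elections with $\rho_1=O(1)$ and $D_1=\Omega(\sqrt k)$, for arbitrarily large $k$.*

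Since always $\rho_1\le m\ln2$, the gap in the first part is nearly as large as possible.

### 4.2 What Changes for JR?

One might expect the weaker axiom to be easier to handle. However, JR places no limit on how many voters with small positive utility share an unelected candidate, and Theorem 3.1 fails for it. Define $\rho^{\rm JR}_\alpha$ and $D^{\rm JR}_\alpha$ using $\alpha$-JR.

**Proposition 4.2.** *For every constant $\beta\ge1$, there are elections with $m=2k$ and arbitrarily large $k$ such that $\rho^{\rm JR}_1=O(1)$ and $D^{\rm JR}_\beta=\Omega(\sqrt{\log k})$. On the other hand, for $k\le m/2$, Theorems 3.1 and 3.3 hold for JR with an additional factor $\ln^2(2k)$ in their upper bounds.*

## 5 Conclusion

For $k\le m/2$, and up to a small change of quota and a factor $O_\varepsilon(\Lambda)$, the restrictiveness of EJR+ is the number of seats that it changes in a random committee. This interprets the fractions reported in experiments and makes them accessible to polynomial-time estimation. Our guarantees are asymptotic, and the constants are too large to give useful numerical bounds on current datasets.

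Several questions remain. We do not know whether the term $\ln\ln(3k)$ is needed. Removing it would make Theorem 3.2 a constant-factor equivalence for $k=\Theta(m)$. Our results also leave open committee sizes above $m/2$, the correct factor for JR, and stronger requirements such as core stability.

## References

[1] H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, T. Walsh. Justified representation in approval-based committee voting. *Social Choice and Welfare*, 2017.

[2] N. Boehmer, L. Glessen, J. Peters. Understanding the impact of proportionality in approval-based multiwinner elections. arXiv:2511.09479, 2025.

[3] N. Boehmer, L. Kreisel, J. Peters. Explanation systems for approval-based multiwinner voting. arXiv:2604.24307, 2026.

[4] R. Bredereck, P. Faliszewski, A. Kaczmarczyk, R. Niedermeier. An experimental view on committees providing justified representation. *IJCAI*, 2019.

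[5] M. Brill, J. Peters. Robust and verifiable proportionality axioms for multiwinner voting. *EC*, 2023.

[6] C. Dong, F. Frank, J. Peters, W. Suksompong. Reconfiguring proportional committees. Preprint, 2025.

[7] E. Elkind, P. Faliszewski, A. Igarashi, P. Manurangsi, U. Schmidt-Kraepelin, W. Suksompong. Justifying groups in multiwinner approval voting. arXiv:2108.12949, 2021.

[8] O. Etesami, S. Mahloujifar, M. Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. *SODA*, 2020.

[9] Z. Jiang, K. Munagala, K. Wang. Approximately stable committee selection. *STOC*, 2020.

[10] R. Kaas, J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.

[11] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

[12] D. Springham. Faster verification of PJR+ via mincuts. arXiv:2609.20579, 2026.

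## A Linear Programming Formulation

In the proofs of the positive results, let
$$q=\alpha n/k,\qquad \eta=\varepsilon/16,\qquad \ell^+=\lfloor(1+\eta)\ell\rfloor .$$
Note that $n\le2kq$ and $\ell^+>\ell-1+\eta\ell$.

The following notion certifies that a set $X$ is cheap to extend. Informally, adding the candidates $H$ makes $X$ almost as good as a proportional set $Y$ for all voters outside $B$.

**Definition A.1.** A *plan* for a fixed set $X\subseteq C$ is a random triple $(Y,H,B)$, where $Y\subseteq C$ satisfies $\alpha$-EJR+, $H\subseteq C$, and $B\subseteq N$, such that

- **(P1)** $\Pr[c\in Y\setminus H]\le\eta$ for all $c\notin X$;
- **(P2)** $\Pr[\,i\notin B,\ u_i(X\cup H)<\ell,\ u_i(Y)\ge\ell^+]\le\eta$ for all $i\in N$ and integers $\ell\ge1$.

Its *cost* is $\mathbb E[\,|H|+|B|/q\,]$.

**Proposition A.2.** *A randomized polynomial-time algorithm maps each $X\subseteq C$ to a set $\operatorname{Ext}(X)\supseteq X$ satisfying $\beta$-EJR+. If $X$ has a plan of cost $\tau$, then $\mathbb E|\operatorname{Ext}(X)\setminus X|\le33\tau/\eta^4$. The algorithm does not need to know the plan.*

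*Proof.* **The program.** We use variables $z_c,b_i,y_{i\ell}\in[0,1]$ for $c\in C$, $i\in N$, and $1\le\ell\le2k$, with $z_c=1$ for $c\in X$. We minimize $\sum_{c\notin X}z_c+\sum_i b_i/q$ subject to
$$\sum_{c\in A_i}\min(z_c,y_{i\ell})\ge\ell\, y_{i\ell}\qquad\text{for all } i,\ell,\tag{1}$$
$$\sum_{i\in N_c}\max(0,\,1-2\eta-z_c-b_i-y_{i\ell})\le(1+\eta)\ell q\qquad\text{for all } c\notin X,\ \ell.\tag{2}$$
Auxiliary variables for the minima and maxima turn this into a linear program of polynomial size. It is feasible, as we can take $z=1$ and $y=0$.

Given a plan, set
$$z_c=\Pr[c\in X\cup H],\qquad b_i=\Pr[i\in B],\qquad y_{i\ell}=\Pr[u_i(X\cup H)\ge\ell].$$
The left side of (1) is at least $\sum_{c\in A_i}\Pr[c\in X\cup H,\ u_i(X\cup H)\ge\ell]$, which is at least $\ell y_{i\ell}$. By (P1) and (P2), the term of voter $i$ in (2) is at most $\Pr[c\notin Y,\ u_i(Y)<\ell^+]$. These probabilities sum to at most $\ell^+q$ because $Y$ satisfies $\alpha$-EJR+. Hence the optimum is at most $\tau$.

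**A fractional extension.** Take an optimal solution, and let
$$x_c=\min(1,z_c/\eta),\qquad x(A_i)=\sum_{c\in A_i}x_c,\qquad B'=\{i:b_i\ge\eta\}.$$
If $y_{i\ell}\ge\eta$, then dividing (1) by $y_{i\ell}$ gives $x(A_i)\ge\ell$. So if $x_c<1$, every $i\in N_c\setminus B'$ with $x(A_i)<\ell$ contributes at least $1-5\eta$ to (2). Since $(1+\eta)/(1-5\eta)\le1+8\eta$, we obtain
$$|\{i\in N_c\setminus B':x(A_i)<\ell\}|\le(1+8\eta)\ell q\qquad\text{whenever }x_c<1.\tag{3}$$
This also holds for $\ell>2k$, because $n\le2kq$.

**Rounding.** Form $Z\supseteq X$ by including each $c$ independently with probability $x_c$. Put $v_i=x(A_i)+1$ and
$$B''=\{i\notin B':(1+\eta)(u_i(Z)+1)\le v_i\}.$$
Let $G$ be the set from Lemma 2.2 for the voters $B'\cup B''$ and the quota $\eta q$. We output $W=Z\cup G$.

To check the axiom, let $c\notin W$, so that $x_c<1$. Consider the voters in $N_c$ with $u_i(W)<\ell$. Fewer than $\eta\ell q$ of them lie in $B'\cup B''$. The others have $v_i<(1+\eta)\ell$, and hence $x(A_i)<\ell^+$. By (3), the total is less than
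$$\big(\eta+(1+8\eta)(1+\eta)\big)\ell q\le(1+\varepsilon)\ell q .$$

**Size.** If $i\in B''$, then $u_i(Z)$ is at least $\eta v_i/2$ below its mean. Its variance is at most $\sum_{c\in A_i:\,x_c<1}x_c$. Chebyshev's inequality gives
$$\mathbb E|B''|\le\frac4{\eta^2}\sum_{c:\,x_c<1}x_c\sum_{i\in N_c\setminus B'}\frac1{v_i^2}.$$
By (3), at most $2\cdot2^{j+1}q$ voters in the inner sum have $2^j\le v_i<2^{j+1}$. The inner sum is therefore at most $\sum_{j\ge0}2^{j+2}q/4^j=8q$.

Write $\zeta=\sum_{c\notin X}z_c$. Then $\mathbb E|Z\setminus X|\le\zeta/\eta$ and $\mathbb E|B''|\le32q\zeta/\eta^3$. Moreover, $|B'|\le\sum_ib_i/\eta$. The claim follows from $|G|\le(|B'|+|B''|)/(\eta q)$. ∎

*Proof of Corollary 3.5.* Apply Proposition A.2 to $X=\emptyset$. If $Y$ is a smallest set satisfying $\alpha$-EJR+, then $(Y,Y,\emptyset)$ is a plan of cost $|Y|$. ∎

## B Missing Proofs

### B.1 Plans for Random Sets

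Let $p=k/m\le1/2$ and $\delta=\eta^2/256$. Give the candidates independent uniform labels $U_c\in[0,1]$, and write $X_s=\{c:U_c\le sp\}$. The $k$ candidates with the smallest labels form a uniformly random committee $W_0$. For an integer $\lambda\ge1$, define
$$\sigma=\delta/\lambda,\qquad X=X_{1-\sigma},\qquad S=X_{1+\sigma}\setminus X .$$
We will extend $X$, which leaves about $\sigma k$ seats free. Given $X$, the labels outside $X$ are independent and uniform on $((1-\sigma)p,1]$, an interval of length at least $1/2$.

We first show that $S$ matters little to most voters. Let
$$B_0=\{i:\ p|A_i|\ge16\lambda\ \text{ and }\ u_i(X)\le p|A_i|/4\}.$$
We use the Chernoff bound in the following form: a binomial variable with mean $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$.

**Lemma B.1.** *We have $\mathbb E|B_0|/q\le2ke^{-\lambda}$. If $i\notin B_0$ and $u_i(X)<\ell$, then $\mathbb E[u_i(S)\mid X]\le64\delta\ell$.*

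*Proof.* The mean of $u_i(X)$ is at least $p|A_i|/2$, so $\Pr[i\in B_0]\le e^{-\lambda}$. Together with $n\le 2kq$, this gives the first claim. In the second claim, the assumptions imply $p|A_i|\le\max(16\lambda,4\ell)\le16\lambda\ell$. Given $X$, each candidate lies in $S$ with probability at most $4\sigma p$. ∎

The next lemma is the main step.

**Lemma B.2.** *Suppose that $\rho_\alpha$ is finite. For every $\lambda$, each outcome of $X$ has a plan, and the average cost of these plans is at most $O_\varepsilon(\rho_\alpha+1)+2ke^{-\lambda}$.*

*Proof.* Put $R=\rho_\alpha+1$. Let $\mu$ be the distribution of $X_1$ conditioned on satisfying $\alpha$-EJR+. The size $|X_1|$ is binomial with integer mean $k$, so it is at least $k$ with probability at least $1/2$ [10]. As the axiom survives adding candidates, the conditioning event has probability at least $f_\alpha/2$. The relative entropy of $\mu$ with respect to the distribution of $X_1$ is thus at most $R$.

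**Step 1: the coupling.** We generate $Y\sim\mu$ by deciding one candidate at a time. For an undecided candidate $c$, let $\pi_c$ be the $\mu$-probability of $c\in Y$ given the decisions so far. Since adding $c$ cannot destroy the axiom, $\pi_c\ge p$.

If some undecided candidate has $\pi_c\ge(1+\delta)p$, we choose the first such candidate in a fixed order and call the step *heavy*. Otherwise, we choose the first undecided candidate and call the step *light*. The chosen candidate $a$ joins $Y$ if $U_a\le\pi_a$. We write $\pi_a=(1+\theta_a)p$ for its probability at that step.

Clearly $X_1\subseteq Y$. Let $H$ and $L$ be the members of $Y\setminus X_1$ decided in heavy and light steps, respectively. Then $Y\subseteq X\cup S\cup H\cup L$.

The relative entropy of a coin of bias $(1+\theta)p$ with respect to one of bias $p$ is at least
$$p\big((1+\theta)\ln(1+\theta)-\theta\big)\ge p\min(\theta,\theta^2)/3.$$
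By the chain rule, the expected sum of these relative entropies over all steps is at most $R$. Therefore
$$\mathbb E|H|=\mathbb E\sum_{a\text{ heavy}}p\theta_a\le\frac{3R}\delta,\qquad\quad \mathbb E\sum_{a\text{ light}}p\theta_a^2\le3R.\tag{4}$$

**Step 2: a degree bound.** At the start of a step, let $g_i$ be the number of candidates from $A_i$ already placed in $Y$. Let $r_i$ be $p$ times the number of undecided candidates in $A_i$. We claim that at a light step on $a$, for every integer $w\ge1$,
$$|\{i\in N_a:\ g_i\le w,\ r_i\le w\}|\le108\,wq.\tag{5}$$

Condition on the history. All undecided candidates have $\pi_c<(1+\delta)p$. Thus $\Pr[a\notin Y]\ge1/3$, and each voter counted in (5) has $\mathbb E\,u_i(Y)\le g_i+2r_i\le3w$. By Markov's inequality, each such voter satisfies
$$\Pr[a\notin Y,\ u_i(Y)<18w]\ge\tfrac13-\tfrac16=\tfrac16 .$$
These probabilities sum to at most $18wq$, because $Y$ satisfies $\alpha$-EJR+. This proves (5).

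**Step 3: the exceptional voters.** Let $B_1$ consist of the voters $i$ for whom there is an $a\in L\cap A_i$ such that, with $g_i$ and $r_i$ taken at the step of $a$,
$$r_i\ge\max(1,g_i),\qquad\theta_a>\delta/r_i^2,\qquad u_i(X_1)\le r_i/4.\tag{6}$$

Condition on the history before a light step on $a$. Consider a voter $i\in N_a$ meeting the first two conditions in (6), and let $w\in\{2,4,8,\dots\}$ satisfy $w/2\le r_i<w$. Then $a\in L$ has probability
$$p\theta_a\le p\theta_a^2w^2/\delta .$$
Independently of this event, the number of other undecided candidates in $A_i\cap X_1$ is binomial with mean $r_i-p\ge r_i/2$. The third condition requires this number to be at most $r_i/4$, which has probability at most $e^{-w/32}$.

By (5), the expected number of voters placed in $B_1$ on account of $a$ is at most
$$\frac{108\,q\,p\theta_a^2}{\delta}\sum_{w\in\{2,4,8,\dots\}}w^3e^{-w/32}=O(q\,p\theta_a^2/\delta).$$
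Hence $\mathbb E|B_1|/q=O(R/\delta)$ by (4). With $B=B_0\cup B_1$, the triple $(Y,H,B)$ has the claimed average cost.

**Step 4: conditioned on $X$, the triple is a plan.** If $c\notin X$ lies in $Y\setminus H$, then $U_c\le(1+\delta)p$. Given $X$, this has probability at most $\sigma+\delta\le\eta$, which proves (P1).

For (P2), fix $X$, $i$, and $\ell$. We may assume that $i\notin B_0$ and $u_i(X)<\ell$. Call $a\in L\cap A_i$ *minor* if, at its step, $r_i\le8\ell$ or $\theta_a\le\delta/r_i^2$. Let $M$ be the number of minor candidates.

Given $X$ and the earlier labels, the candidate of a light step joins $L$ with probability at most $2p\theta_a$, and $\theta_a\le\delta$. Over the steps that decide members of $A_i$, the quantity $r_i$ takes each of the values $p,2p,\dots,|A_i|p$ once. Thus
$$\mathbb E[M\mid X]\le\frac{8\ell}p\cdot2p\delta+\sum_{j>8\ell/p}\frac{2p\delta}{(jp)^2}\le17\delta\ell .$$
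By Lemma B.1 and Markov's inequality,
$$\Pr[u_i(S)+M>\eta\ell\mid X]\le81\delta/\eta\le\eta .$$

It remains to show that the event in (P2) cannot occur when $u_i(S)+M\le\eta\ell$. Suppose that it does. If all of $L\cap A_i$ were minor, we would have $u_i(Y)\le\ell-1+\eta\ell<\ell^+$. So there is a first $a\in L\cap A_i$ that is not minor. At its step, $r_i>8\ell$ and $\theta_a>\delta/r_i^2$. Moreover,
$$g_i\le u_i(X\cup H)+u_i(S)+M<2\ell,\qquad u_i(X_1)\le u_i(X)+u_i(S)<2\ell .$$
Thus (6) holds and $i\in B$, a contradiction. ∎

### B.2 Proofs of Theorems 3.1, 3.2, and 3.3

Call a pair of integers $(\lambda,t)$ *admissible* if $1\le\lambda\le\lceil\ln k\rceil$ and $0\le t\le\sigma k/4$, where $\sigma=\delta/\lambda$. Run $\operatorname{Ext}$ with fresh randomness, and define
$$P(\lambda,t)=\Pr\big[\,|X|\le(1-\sigma/2)k\ \text{ and }\ |\operatorname{Ext}(X)\setminus X|\le t\,\big].$$

**Lemma B.3.** *There is a constant $K=K(\varepsilon)$ with the following properties.*

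*(a) If $R=\rho_\alpha+1\le k/K$, some admissible pair has $t=O_\varepsilon(R)$ and $P(\lambda,t)\ge1-\varepsilon$.*

*(b) If $R=D_\alpha+1\le k/K$, some admissible pair has $t=O_\varepsilon(R)$ and $P(\lambda,t)\ge1/10$.*

*Proof.* Take $\lambda=\lceil\ln(k/R)\rceil$, so that $ke^{-\lambda}\le R$. Below we choose $t=O_\varepsilon(R)$ with a constant independent of $K$. Since $\lambda$ is logarithmic in $k/R$, a large enough $K$ ensures
$$t\le\sigma k/4\qquad\text{and}\qquad 4/(\sigma^2k)\le\varepsilon/5 .$$
By Chebyshev's inequality, each of the events $|X|>(1-\sigma/2)k$ and $|X_{1+\sigma}|<k$ then has probability at most $\varepsilon/5\le1/20$.

(a) Lemma B.2 and Proposition A.2 give $\mathbb E|\operatorname{Ext}(X)\setminus X|=O_\varepsilon(R)$. By Markov's inequality, this size exceeds a suitable $t=O_\varepsilon(R)$ with probability at most $\varepsilon/2$.

(b) Let $\mathcal G$ be the event that $W_0\subseteq X_{1+\sigma}$ and that $W_0$ is within distance $D_\alpha$ of an $\alpha$-EJR+ committee. Then $\Pr[\mathcal G]\ge9/20$. Call $X$ *good* if $\Pr[\mathcal G\mid X]\ge1/4$. This happens with probability at least $1/5$.

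For good $X$, condition on $X$ and $\mathcal G$. Let $Y$ be a nearest $\alpha$-EJR+ committee to $W_0$, and put $H=Y\setminus W_0$. Then $Y\subseteq X\cup S\cup H$, and conditioning on $\mathcal G$ increases probabilities by a factor of at most four.

For the triple $(Y,H,B_0)$, the probability in (P1) is therefore at most $16\sigma p\le\eta$. The event in (P2) requires $u_i(S)>\eta\ell$, so by Lemma B.1 its probability is at most $4\cdot64\delta/\eta=\eta$. We have a plan of cost at most $D_\alpha+|B_0|/q$.

By Proposition A.2, Lemma B.1, and Markov's inequality, there is a $t=O_\varepsilon(R)$ for which
$$\Pr[X\text{ is good and }|\operatorname{Ext}(X)\setminus X|>t]\le1/20.$$
Hence $P(\lambda,t)\ge1/5-1/20-1/20=1/10$. ∎

**Lemma B.4.** *Every admissible pair satisfies $f_\beta\ge P(\lambda,t)\,(\sigma p/4)^t$. Moreover, $\ln(4/(\sigma p))=O_\varepsilon(\Lambda)$.*

*Proof.* Condition on outcomes of $X$ and $\operatorname{Ext}(X)$ in the event defining $P(\lambda,t)$. Then $W_0$ consists of $X$ and at least $\sigma k/2$ uniformly chosen further candidates. It contains the at most $t$ members of $\operatorname{Ext}(X)\setminus X$ with probability at least
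$$\big((\sigma k/2-t)/m\big)^t\ge(\sigma p/4)^t.$$
In that case, $W_0$ satisfies $\beta$-EJR+. The second claim follows from $\lambda\le\ln(3k)$ and $\Lambda\ge\ln 2$. ∎

*Proof of Theorem 3.1.* For each $\lambda\le\lceil\ln k\rceil$, draw a binomial number with parameters $m$ and $(1-\sigma)p$. If it is at most $k$, let $X$ be a uniformly random subset of $W_0$ of that size. For uniform $W_0$, this reproduces the joint distribution of $X$ and $W_0$ above, restricted to $|X|\le k$.

If $|\operatorname{Ext}(X)|\le k$, fill it up with members of $W_0$. The result is a $\beta$-EJR+ committee at distance at most $|\operatorname{Ext}(X)\setminus X|$ from $W_0$. Among these committees and one EJR+ committee from Lemma 2.2, return the one closest to $W_0$.

If $\rho_\alpha+1\le k/K$, the bound follows from Lemma B.3(a). Otherwise, every distance is at most $k<K(\rho_\alpha+1)$. ∎

*Proof of Theorem 3.2.* The first bound follows from Theorem 3.1. If $D_\alpha+1\le k/K$, the second follows from Lemmas B.3(b) and B.4. Otherwise, it follows from $\rho_\beta\le\ln\binom mk=O(k\Lambda)$, which holds because $\beta\ge1$. ∎

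*Proof of Theorem 3.3.* By Hoeffding's inequality, polynomially many samples estimate $P(\lambda,t)$ within $1/8$ for all admissible pairs, with probability at least $1-2^{-m}$. Output the minimum of $\ln\binom mk$ and the values $\ln4+t\ln(4/(\sigma p))$ over all pairs whose estimate is at least $3/8$.

Each such pair has $P(\lambda,t)\ge1/4$, so $\hat\rho\ge\rho_\beta$ by Lemma B.4. If $\rho_\alpha+1\le k/K$, the pair from Lemma B.3(a) is among them and gives the upper bound. Otherwise, $\ln\binom mk$ gives it. ∎

### B.3 Proofs for Section 4

*Proof of Theorem 4.1.* Let $k\ge2$. Take $k-1$ *special* and $k+1$ *ordinary* candidates. To each special candidate $c$, attach an inequality
$$\sum_{j\text{ ordinary},\ j\notin W}a_{cj}\le h_c,\tag{7}$$
where $a_{cj}\in\{-1,0,1\}$ and $h_c$ is an integer with $|h_c|\le k$. Put $q=3k^2$ and create the following voters:

- for each pair of special candidates, one voter approving that pair;
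- for each special $c$ and ordinary $j$, exactly $1+a_{cj}$ voters approving $\{c,j\}$;
- for each special $c$, exactly $q-k-h_c$ voters approving only $c$.

Among these voters, a special candidate has at most $q+3k<2q$ supporters, and an ordinary candidate has fewer than $q$. There are at most $(k-1)(q+3k)\le kq$ voters so far. Add voters approving everything until $n=kq$. They have utility $k$ in every committee and take part in no violation.

Hence only a special candidate $c\notin W$ can witness a violation, and only with $\ell=1$. Exactly $k-1$ other candidates lie outside $W$, so the number of supporters of $c$ with utility zero is
$$(q-k-h_c)+(k-1)+\sum_{j\text{ ordinary},\ j\notin W}a_{cj}.$$
This is less than $q$ exactly if (7) holds. Thus JR and EJR+ both say that (7) holds for every unelected special candidate.

*Part 1.* Take a 3-SAT formula with $v$ variables and $r$ clauses, each clause on distinct variables. Let $k=(v+r)^{\lceil2/\gamma\rceil}$. Represent each variable by an ordinary candidate, and regard it as true if that candidate is elected.

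A clause is expressed by (7) with coefficient $1$ for its positive variables, $-1$ for its negated variables, and $h_c$ equal to the number of positive variables minus one. Distribute the special candidates so that every clause is attached to at least $\lfloor(k-1)/r\rfloor$ of them.

If the formula is satisfiable, a random committee agrees with a fixed satisfying assignment with probability at least $4^{-v}$. So $\rho_1\le v\ln4$. If it is not, every proportional committee contains all special candidates of some clause. So $f_1\le r\,2^{-\lfloor(k-1)/r\rfloor}$. For large formulas, these bounds give $\rho_1\le m^\gamma$ and $\rho_1\ge m^{1-\gamma}$, respectively.

*Part 2.* Fix a set $T$ of $k$ ordinary candidates. Attach the inequality $|T\setminus W|\le\lfloor k/2-\sqrt k\rfloor$ to every special candidate. For random $W$, the hypergeometric variable $|T\setminus W|$ is asymptotically normal, with mean $k/2$ and variance $(1+o(1))k/8$. Hence $\rho_1=O(1)$.

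For large $k$, more than half of all committees have $|T\setminus W|\ge k/2-\sqrt k/2$ and also miss at least $k/4$ special candidates. Each of these needs at least $\sqrt k/2$ swaps. ∎

*Proof of Proposition 4.2.* For the lower bound, take a set $T$ of $b$ candidates. Create one voter for each subset of $T$ of size $s=\lceil b/2-\sqrt b\rceil$. Let $k=\lceil\beta n\rceil$, and add unapproved candidates until $m=2k$. Then $b=\Theta(\log k)$.

Both JR and $\beta$-JR require covering every voter, which means $|T\setminus W|<s$. For random $W$, this variable is asymptotically normal, with mean $b/2$ and variance $(1+o(1))b/4$. Thus $\rho_1^{\rm JR}=O(1)$, while $D_\beta^{\rm JR}\ge\sqrt b/2$ for large $b$.

For the upper bounds, replace EJR+ by JR in Definition A.1, and restrict (P2), (1), and (2) to $\ell=1$. Inequality (3) still holds for $\ell=1$. With $R=\rho^{\rm JR}_\alpha+1$, we make two changes.

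First, in Step 1 of Lemma B.2, use the threshold $(1+\sigma)p$ for heavy steps. Then $\mathbb E|H|\le3R/\sigma$ and $L\subseteq S$. By Lemma B.1, the triple $(Y,H,B_0)$ conditioned on $X$ is a plan. Its average cost is $O_\varepsilon(\lambda R+ke^{-\lambda})$.

Second, in the rounding, include $c$ with probability $\min(1,\lambda x_c)$. Let $B''$ be the set of voters with $x(A_i)\ge1$ and $u_i(Z)=0$. Then $\mathbb E|B''|\le ne^{-\lambda}$, and (3) together with Lemma 2.2 shows that the output satisfies $\beta$-JR.

For $\lambda=\lceil\ln(k/R)\rceil$, the expected number of additions is now $O_\varepsilon(\lambda^2R)$. A value $t=O_\varepsilon(\lambda^2R)$ is still at most $\sigma k/4$ once $k/R$ exceeds a constant depending on $\varepsilon$. So Lemma B.3(a) holds with this $t$. Lemma B.4 and the proofs of Theorems 3.1 and 3.3 apply unchanged. ∎
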